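# Ordered Mixed Model Prediction of Finite Population Parameters: Minimax Regret without a Transformation or Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical best prediction of poverty indicators usually rests on a transformation under which the responses follow a normal nested error model. We replace the transformation, normality and additivity by one qualitative condition: the continuous response distributions of the areas are ordered by likelihood ratio. We consider area averages of a bounded monotone function of the response, covariates with a fixed finite number of values, and Bernoulli sampling within areas. In this setting we construct a predictor whose size-weighted mean squared error exceeds that of the best predictor under the true model by at most $M^{-2/3}$ times a power of $\log M$, where $M$ is the expected total sample size. No smoothness, tail or support condition is needed. For the poverty rate in $m$ areas of equal size, we show that the minimax excess error is $\min\{M^{-2/3},m/M\}$ up to a logarithmic factor. The predictor is defined by a global minimization, for which we do not give an efficient algorithm.

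## 1 Introduction

Suppose that a population is divided into $m$ areas, and that area $i$ has $N_i$ units with responses $Y_{ij}$ and covariates $x_{ij}$. A central task of small area estimation is to predict

$$\mu_i=\frac1{N_i}\sum_{j=1}^{N_i}T(Y_{ij})$$

from a few sampled units per area. For nonnegative incomes, the poverty rate and the other measures of Foster et al. (1984) correspond to a monotone $T$ with values in $[0,1]$. The standard method, due to Molina and Rao (2010), uses the conditional expectation of $\mu_i$ under the model of Battese et al. (1988) for a transformed response,

$$H(Y_{ij})=x_{ij}^t\beta+v_i+\varepsilon_{ij},\tag{1}$$

with $H$ known and $v_i,\varepsilon_{ij}$ normal. Sugasawa and Kubokawa (2019) estimated $H$ within a parametric family; see also Rojas-Perilla et al. (2020). They pointed out that the family may contain no transformation that achieves normality. If the model fails, the predictor need not approach the best predictor, however many areas are observed.

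Other work relaxes (1) through skew-normal errors (Diallo and Rao, 2018), generalized beta distributions (Graf et al., 2019) or a density ratio model with specified basis functions (Chen and Liu, 2019). Each retains a specified functional form. In nonparametric empirical Bayes theory, sharp rates are available when the likelihood is known (e.g. Jiang and Zhang, 2009). For an unknown likelihood, Johns (1957) and Ignatiadis et al. (2023) showed that replicates allow one to reach asymptotically the risk of the best predictor that omits one observation. The latter authors also obtained rates against linear functions of order statistics. Estimation under likelihood ratio order was studied by Mösching and Dümbgen (2020) and Hütter et al. (2020) when the ordering variable is observed. Here that variable is the latent area effect.

Our starting point is a property of (1) that does not depend on the increasing transformation $H$: the area distributions increase with $v_i$ in the likelihood ratio order. We keep only this property and continuity of the distributions. For bounded monotone $T$, categorical covariates and Bernoulli sampling with expected total size $M$, we construct a predictor whose regret, that is, its excess mean squared error over the best predictor, is at most

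$$\min\{M^{-2/3},\,m/M\}$$

times a power of $\log M$. For the poverty rate and areas of equal size, only the logarithmic factor can be improved.

The rate $M^{-2/3}$ is that of estimating one bounded monotone regression function from $M$ observations. It is attained even though the best predictor is a function of all the observations in an area, and neither the likelihood, the distribution of the area effects nor the order of the areas is known. To our knowledge, this is the first minimax regret rate under likelihood ratio order alone. The main step is an approximation theorem: up to logarithmic factors, every such best predictor can be described to accuracy $1/K$ by $K$ parameters.

Section 2 gives the model, the predictor and the upper bound. Section 3 gives the lower bound and explains the role of the sampling design. Section 4 discusses limitations. All proofs are in the Appendix.

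## 2 Ordered Mixed Model Prediction

### 2.1 Ordered best predictor

The covariate $x_{ij}\in\{1,\dots,d\}$ is known for every unit, and we call its values classes. Let $v_1,\dots,v_m$ be independent and identically distributed real area effects. Given these, the responses are independent with

$$Y_{ij}\sim P_{v_i,x_{ij}}.\tag{2}$$

The family $\{P_{v,x}\}$ is unknown. The distribution of $v_i$ is arbitrary, so after a quantile transformation we take it to be uniform on $(0,1)$.

**Assumption 1.** (Class of models)

1. Each $P_{v,x}$ has a continuous distribution function.
2. For every $x$, all $v<v'$ and all intervals $A,B$ with $A$ to the left of $B$,
$$P_{v,x}(A)P_{v',x}(B)\ge P_{v,x}(B)P_{v',x}(A).$$

Model (1) with categorical covariates satisfies Assumption 1 for every strictly increasing $H$, every distribution of $v_i$ and every log-concave error density. This includes lognormal, gamma, Weibull, Pareto and generalized beta incomes with a multiplicative area effect. The assumption also allows models that are not additive on any scale, and supports that move with $v$.

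**Assumption 2.** (Design and target)

1. The units are sampled independently of each other and of the population values, with a known probability $\pi_i\le1/2$ in area $i$.
2. The expected sample sizes $\lambda_i=N_i\pi_i$ are at least $1$, and $M=\sum_i\lambda_i\ge3$.
3. $T$ is a known monotone function with values in $[0,1]$.

Thus the area sample sizes are random, as they are for unplanned domains. Throughout, $L=\lceil10\log M\rceil$, and $C$ denotes constants that depend only on $d$ and may change from line to line.

Let $s_i$ be the sample from area $i$, and let $N_{ix}$ and $n_{ix}$ be its population and sample sizes in class $x$. With $\theta_x(v)=\int T\,dP_{v,x}$, the best predictor is

$$\tilde\mu_i=E[\mu_i\mid s_i]=\frac1{N_i}\Big\{\sum_{j\in s_i}T(y_{ij})+\sum_{x=1}^d(N_{ix}-n_{ix})E[\theta_x(v_i)\mid s_i]\Big\}.\tag{3}$$

Likelihood ratio order implies stochastic order, so each $\theta_x$ is monotone. The regret of a predictor $\hat\mu$, which may use all the samples and external randomization, is

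$$R(\hat\mu)=\sum_{i=1}^m\frac{\lambda_i}M\big\{E(\hat\mu_i-\mu_i)^2-E(\tilde\mu_i-\mu_i)^2\big\}=\sum_{i=1}^m\frac{\lambda_i}M E(\hat\mu_i-\tilde\mu_i)^2 .$$

When the $\pi_i$ are equal, the weights are the population shares of the areas.

### 2.2 Selection of a predictor

Let $\mathcal D$ be a countable family of candidates $\delta=(\delta_1,\dots,\delta_m)$, where $\delta_i$ is a function of the sample from area $i$. Let $\hat\mu_i^D(s)=\lambda_i^{-1}\sum_{j\in s}T(y_{ij})$ be the direct estimator. Let $\gamma_i^\delta(s)$ be the scaled correction $\sqrt{\lambda_i}\{\delta_i(s)-\hat\mu_i^D(s)\}$, truncated to $[-L,L]$.

The risk of a corrected estimator involves the covariance between the correction and the sampling error. We estimate it by differentiating with respect to a small outcome-dependent thinning. Let $\tau_k=\{1-\cos(k\pi/L)\}/2$ for $k=0,\dots,L$. Define weights $\alpha_k$ by requiring $g'(0)=\sum_k\alpha_kg(\tau_k)$ for all polynomials $g$ of degree at most $L$. Obtain $s_i^k$ from $s_i$ by deleting each unit independently with probability $\tau_kT(y_{ij})/(L\sqrt{\lambda_i})$, so that $s_i^0=s_i$.

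Let $\hat\delta$ minimize

$$\sum_{i=1}^m\Big\{\gamma_i^\delta(s_i)^2-2(1-\pi_i)L\sum_{k=0}^L\alpha_k\gamma_i^\delta(s_i^k)\Big\}\tag{4}$$

over $\mathcal D$, with ties broken by a fixed enumeration, and put

$$\hat\mu_i=\hat\mu_i^D(s_i)+\lambda_i^{-1/2}\gamma_i^{\hat\delta}(s_i).\tag{5}$$

Let $\mathcal N$ be the number of distinct arrays $(\delta_i(s_i^k))_{i,k}$ as $\delta$ ranges over $\mathcal D$. We consider only families with finite $\mathcal N$, so the minimum is attained.

**Theorem 1.** *Suppose that Assumption 2 holds and that the populations of different areas are independent, with otherwise arbitrary distributions. Then*

$$R(\hat\mu)\le C\inf_{\delta\in\mathcal D}R(\delta)+\frac{CL^7(1+E\log\mathcal N)}M .$$

The complexity term is divided by the total sample size, and no stability of the candidates is required.

The criterion is related to the Poisson identity of Robbins (1956) and to its use for risk minimization by Jana et al. (2023). Thinning was used for validation by Brown et al. (2013). In small area estimation, Kawano et al. (2026) studied thinning and low-degree extrapolation for Gaussian area-level data, and Dong and Li (2026) studied design-based cross-validation.

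### 2.3 Class of step rules

Let $s$ be a sample with $n_x$ units in class $x$. We use the following terms.

- A *count* is the number of class-$x$ observations that exceed $z$, or the number that do not, for some $x$ and some $z\in[-\infty,\infty]$.
- A *test* is a constant $0$ or $1$, or the indicator that at least $un_x$ class-$x$ observations exceed $z$, for some $x$, $z$ and $u\in(0,1)$.
- The *pattern* of $s$ is the vector obtained by rounding each nonzero $n_x$ down to a power of two.

A *step mixture* of size $k$ is a function

$$\Psi(s)=\sum_{b=1}^kg_b\prod_{a:\ b\in J_a}\beta_a^{S_a(s)},$$

where $S_1,\dots,S_k$ are counts, $J_1,\dots,J_k$ are intervals of $\{1,\dots,k\}$, and $g_b,\beta_a>0$.

A *step rule* of size $K$ is specified separately for each pattern. It is zero if some entry of the pattern exceeds $M^2$. For every other pattern it has the form

$$f(s)=w_0+\sum_rw_r\,\phi_r\Big\{\phi_r'+(1-\phi_r')\frac{\Psi_{r1}}{\Psi_{r0}+\Psi_{r1}}\Big\},\tag{6}$$

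where $\phi_r,\phi_r'$ are tests and the sizes of the step mixtures add up to at most $K$. All finite parameters are rational, so the class is countable.

**Theorem 2.** *Suppose that Assumption 1 holds, that $\theta:(0,1)\to[0,1]$ is monotone and that $1\le K\le M$. There is a step rule $f$ of size $K$ such that*

$$E\{f(s)-E[\theta(v)\mid s]\}^2\le L^C/K^2$$

*for a sample $s$ from (2) with any fixed class sizes $n_1,\dots,n_d\le M^2$.*

The number of observations in the sample enters this bound only through $L$.

### 2.4 Large sample properties

Take $K=\lceil M^{1/3}\rceil$. Let $\mathcal D$ consist of the predictors obtained from (3) by replacing each $E[\theta_x(v_i)\mid s_i]$ with $f_x(s_i)$, truncated to $[0,1]$ and rounded down to a multiple of $1/M$. Here $f_1,\dots,f_d$ are step rules of size $K$, common to all areas. We call the resulting predictor (5) the *ordered empirical best predictor*. It estimates no transformation, and its tuning depends only on the design.

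**Theorem 3.** *Under Assumptions 1 and 2, the ordered empirical best predictor satisfies*

$$R(\hat\mu)\le L^C\min\{M^{-2/3},\,m/M\},$$

*where $C$ depends only on $d$.*

The bound holds for every $M\ge3$, uniformly over the models and over the area sizes. In particular, the regret vanishes as $m\to\infty$ even if only one unit per area is sampled on average.

## 3 Optimality of the Rate

### 3.1 A minimax lower bound

**Theorem 4.** *Suppose that Assumption 2 holds with common values $N_i=N$ and $\pi_i=\pi$, and let $T(y)=1\{y\le z\}$. There is an absolute constant $c>0$ such that*

$$\inf_{\hat\mu}\ \sup R(\hat\mu)\ge c\min\{M^{-2/3},\,m/M\},$$

*where the supremum is over the models satisfying Assumption 1.*

Write $\lambda=M/m$. The mean squared error of the direct estimator is at most $1/\lambda$, and is generally of this order. Measured in this unit, the minimax regret is

$$\min\big\{1,\ (\sqrt\lambda/m)^{2/3}\big\}$$

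up to a logarithmic factor. Thus, ignoring logarithms, the cost of not knowing the model is uniformly negligible exactly when the number of areas is large compared with the square root of the sample size per area.

### 3.2 Role of the sampling design

Theorem 3 fails if exactly $n<N$ units are sampled in every area. To see this, let $P_v$ be the mixture of the uniform distributions on $[0,1]$ and $[1,2]$ with weights $1-v$ and $v$. Let $v$ have an unknown distribution on $[0,1]$, and take $z=1$. Assumption 1 holds. The law of the data depends only on the first $n$ moments of $v$, whereas the best predictor also depends on the next moment. Hence the worst-case regret stays bounded away from zero as $m\to\infty$. This is the binomial example of Robbins (1956).

## 4 Conclusions and Discussion

For bounded monotone indicators, categorical covariates and Bernoulli sampling, likelihood ratio ordering of the areas is enough to learn the best predictor. A normalizing transformation need not be found, and need not exist. Theorems 3 and 4 determine the worst-case cost of this generality up to logarithms.

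The power of the logarithm has not been optimized, and it grows with $d$. We have no efficient algorithm for minimizing (4) over step rules, and we make no claim about numerical performance at survey sample sizes. Theorem 1 can be applied directly to a short list of predictors, such as a fixed grid of those of Sugasawa and Kubokawa (2019).

Theorem 3 does not cover continuous covariates, unbounded $T$, spatially dependent effects, or heavy-tailed errors such as Student's $t$, which generally violate the ordering. Confidence intervals under Assumption 1 are also left open.

## Appendix

### A1. Proof of Theorem 1

Fix an area and drop its index. Let $I_j$ be the sampling indicators and $T_j=T(Y_j)$, and put

$$D=\sqrt\lambda(\hat\mu^D-\mu)=\lambda^{-1/2}\sum_{j=1}^NT_j(I_j-\pi).$$

We have $ED^2\le1$, and Bernstein's inequality gives $P(|D|>t)\le2e^{-t}$ for $t\ge6$. Given the population, the law of $s^k$ has density $Z(\tau_k)$ with respect to that of $s$, where

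$$Z(\tau)=\prod_{j=1}^N\Big\{1-\frac{\tau T_j(I_j-\pi)}{L\sqrt\lambda(1-\pi)}\Big\},\qquad Z'(0)=-\frac D{L(1-\pi)}.$$

For complex $\tau$, independence gives $E|Z(\tau)|^2\le\exp(2|\tau|^2/L^2)$. By Cauchy's formula on $|\tau|=L$, the coefficient of $\tau^r$ has $L^2$ norm at most $eL^{-r}$.

The weights $\alpha_k$ alternate in sign, by the Lagrange formula. Applying their defining identity to the Chebyshev polynomial of degree $L$ in $1-2\tau$ gives $\sum_k|\alpha_k|=2L^2$. Hence

$$\Big\|\sum_k\alpha_kZ(\tau_k)-Z'(0)\Big\|_2\le2L^{2-L}.$$

Also $Z(\tau_k)\le e^2$ when $|D|\le L$, because $1+t\le e^t$. Since $e^{-L}\le M^{-10}$, every function $\Delta$ with $|\Delta|\le2L$ therefore satisfies

$$\begin{aligned}-(1-\pi)L\sum_k\alpha_kE\Delta(s^k)&=E[\Delta(s)D]+O(M^{-2}),\\ E\Delta(s^k)^2&\le e^2E\Delta(s)^2+O(M^{-2}).\end{aligned}\tag{7}$$

Let $\gamma^*$ be $\sqrt\lambda(\tilde\mu-\hat\mu^D)=-E[D\mid s]$ truncated to $[-L,L]$. By Jensen's inequality, the truncation error has $L^2$ norm at most $\|(|D|-L)_+\|_2\le2M^{-5}$.

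Restore the index $i$, and put $\Delta_i^\delta=\gamma_i^\delta-\gamma_i^*$ and $\rho(\delta)=\sum_iE\Delta_i^\delta(s_i)^2$. Truncation is a contraction, so $\rho(\delta)\le MR(\delta)$. Let $\zeta_i^\delta$ be the $i$th term of (4) minus the same term evaluated at $\gamma_i^*$. Then $|\zeta_i^\delta|\le CL^3\max_k|\Delta_i^\delta(s_i^k)|\le CL^4$, and (7) gives

$$E\zeta_i^\delta=E\Delta_i^\delta(s_i)^2+O(M^{-2}),\qquad E(\zeta_i^\delta)^2\le CL^7\{E\Delta_i^\delta(s_i)^2+M^{-2}\}.\tag{8}$$

We now use offset symmetrization, as in Liang et al. (2015). Let $\xi_i^\delta$ be functions of the data from area $i$, including its thinned samples. Suppose that they take at most $\mathcal N$ distinct joint values as $\delta$ varies, and that $a|\xi_i^\delta|\le1$ for some $a>0$. Then

$$E\sup_\delta\sum_i\{\xi_i^\delta-E\xi_i^\delta-aE(\xi_i^\delta)^2\}\le\frac5aE\log\mathcal N.\tag{9}$$

Indeed, with $\psi=\xi+a\xi^2/2$, each summand equals $\psi-E\psi-a(\xi^2+E\xi^2)/2$. Symmetrization bounds the left side by $2E\sup_\delta\sum_i(\sigma_i\psi_i-a\xi_i^2/2)$, where the $\sigma_i$ are independent random signs. Since $|\psi|\le3|\xi|/2$, the exponential of $4a/9$ times this sum has mean at most one given the data. Summing over the $\mathcal N$ values proves (9).

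Apply (9) to $\xi=-\zeta$, with $a$ a small multiple of $L^{-7}$. Since $\sum_i\zeta_i^{\hat\delta}\le\sum_i\zeta_i^\delta$ and $m\le M$, (8) yields

$$\tfrac12E\rho(\hat\delta)\le\rho(\delta)+CL^7(1+E\log\mathcal N)$$

for each $\delta$. Applying (9) to $\xi_i=\Delta_i^\delta(s_i)^2$ with $a=1/(4L^2)$ gives

$$E\sum_i\Delta_i^{\hat\delta}(s_i)^2\le2E\rho(\hat\delta)+20L^2E\log\mathcal N.$$

Finally, $MR(\hat\mu)\le2E\sum_i\Delta_i^{\hat\delta}(s_i)^2+C$. ∎

### A2. Proof of Theorem 2

It suffices to find, for each integer $1\le k\le M$, a $[0,1]$-valued rule of size $L^Ck$ with error at most $L^C/k^2$. Indeed, a constant rule proves the theorem when $K\le L^C$. We may assume that $\theta$ is nondecreasing on $[0,1]$, and we treat one pattern at a time. The test levels $u$ used below are rational. The other parameters can be made rational at the end, because the distributions are continuous.

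**Reduction to smooth models.** Map the response axis increasingly and continuously onto $(0,1)$. For $\epsilon>0$, define densities in $y\in[0,1]$ by

$$p^\epsilon_{v,x}(y)\propto\int_0^1\!\!\int e^{-\{(v-v')^2+(y-y')^2\}/\epsilon}\,P_{v',x}(dy')\,dv'.$$

They are smooth and positive on $[0,1]^2$. They are likelihood ratio ordered, because total positivity of order two is preserved by composition (Karlin, 1968).

At each rational point, the original distribution functions are monotone in $v$, and hence continuous at almost every $v$. It follows that, for almost every $v$, the smoothed laws converge weakly to $P_{v,x}$ as $\epsilon\to0$. The distribution functions converge uniformly, since the limit is continuous.

A rule of a given size depends on the responses only through a bounded number of thresholds. Its risk $E\{f(s)-\theta(v)\}^2$ therefore converges uniformly over the $[0,1]$-valued rules of that size. The Bayes risk is the infimum of the risks of continuous rules, so its upper limit is at most the original Bayes risk. The error in Theorem 2 is the difference of these two risks, and only finitely many sample sizes are involved. It is thus enough to treat smooth positive densities, with constants that do not depend on the model.

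**A length for the area effect.** Consider a class whose pattern entry is $n\ge1$, so that its sample size lies in $[n,2n)$. Suppress the class index. Write $F_v$ for the distribution function, $\bar F_v=1-F_v$ and $q_v=\min(F_v,\bar F_v)$. Let

$$\kappa(v,z)=\partial_v\partial_z\log p_v(z)\ge0$$

be the local dependence function of Holland and Wang (1987). Then

$$\partial_v\log p_v(y)=\int\{1(y>z)-\bar F_v(z)\}\kappa(v,z)\,dz,\tag{10}$$

because both sides have mean zero and the same derivative in $y$. For $U(v)=\bar F_v(y)$, this gives

$$U'=\int\min(U,\bar F_v)\{1-\max(U,\bar F_v)\}\kappa\,dz\le\int q_v\kappa\,dz.\tag{11}$$

Put $u_*=1/(4n)$, and let $u$ range over the at most $L$ levels $1/2,1/4,\dots,u_*$. Summing over the sampled classes, define the finite measure

$$\ell(dv)=\sum_x\sum_u\sqrt{n/u}\,\Big\{\int q_v1(q_v\le u)\,\kappa\,dz\Big\}dv.$$

Using the smallest level $u\ge q_v(z)$, we see that in each class

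$$\Big\{\int q_v\kappa\,dz\Big\}dv\le\Big\{\int\min(nq_v,\sqrt{nq_v})\,\kappa\,dz\Big\}dv\le2\ell(dv).\tag{12}$$

The next two lemmas show that distant area effects can be separated by one test, and that mixtures of nearby ones have short descriptions.

**Lemma 1.** *Let $\ell_0=C_0L^2$, with $C_0$ sufficiently large. If $\ell([v_0,v_2])=\ell_0$, there is a test $\phi$ with $P_v(\phi=1)\le e^{-L}$ for $v\le v_0$ and $P_v(\phi=0)\le e^{-L}$ for $v\ge v_2$.*

*Proof.* Split $\ell$ by class, level and tail into at most $2dL$ components. One of them gives $[v_0,v_2]$ mass at least $2A$, where $A=C_0L/(4d)$. Suppose that it is an upper tail component at level $u$. The other case follows by reflecting both axes, since the bounds below allow ties to be assigned either way.

Put $\eta=A/\sqrt{nu}$. Choose $v_1$ so that $\iint\bar F_v1(\bar F_v\le u)\kappa\ge u\eta$ over each of $[v_0,v_1]$ and $[v_1,v_2]$. Choose $y$ so that $U(v_1)=u$. By (11),

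$$(\log U)'\ge\frac1{2u}\int\bar F_v1(\bar F_v\le u)\kappa\,dz\qquad(v\le v_1),$$

$$-\{\log(1-U)\}'\ge\int\bar F_v1(\bar F_v\le u)\kappa\,dz\qquad(v\ge v_1).$$

Hence $U(v_0)\le ue^{-\eta/2}$ and $U(v_2)\ge1-(1-u)e^{-u\eta}$.

The Bernoulli Kullback–Leibler divergence $\mathrm{kl}(u,\cdot)$ is at least $u(\eta/2-1+e^{-\eta/2})$ at the first bound. At the second it is at least $u\{\eta'-\log(1+\eta')\}$, where $\eta'=(1-u)\eta$. Both are at least a constant times $u\min(\eta,\eta^2)\ge A/(2n)$. Let $\phi$ indicate that a fraction at least $u$ of the observations in this class exceed $y$. Chernoff's bound proves the claim. ∎

Write $\mathbf p_v(s)$ for the joint density of the sample, and $|W|$ for the Lebesgue measure of $W$.

**Lemma 2.** *Let $W$ be an interval with $|W|>0$ and $\ell(W)\le3\ell_0$. There is a positive function $\Omega(s)$ with the following property. For every $1\le k\le M$ and every measure $G$ on $W$ with density at most one, some step mixture $\Psi$ of size at most $L^Ck$ satisfies*

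$$\int\Big\{\Big(\int\mathbf p_v(s)\,G(dv)\Big)^{1/2}-\big(\Omega(s)\Psi(s)\big)^{1/2}\Big\}^2ds\le\frac{L^C|W|}{k^2}$$

*for all sample sizes with the given pattern.*

Lemma 2 is proved in A3.

**Construction of the rule.** Round $\theta$ down to multiples of $1/k$, which changes its conditional mean by at most $1/k$. Cut $[0,1]$ into consecutive intervals $B_1,\dots,B_{r_*}$ of $\ell$-measure $\ell_0$, where the last may have smaller measure. For $1\le r<r_*$, let $\phi_r$ be the test of Lemma 1 for $B_r$. Set $\phi_0=1$ and $\phi_{r_*}=\phi_{r_*+1}=0$. Let $W_r$ be the union of $B_r$ and its neighbours.

Write $\theta=w_0+\sum_rw_rt_r$. Here $w_r=k_r/k$ is the increment of $\theta$ over $B_r$, and $t_r$ rises from $0$ to $1$ across $B_r$ and is constant on each side. We keep only the terms with $k_r\ge1$, and we have $\sum_rk_r\le k$.

Apply Lemma 2 on $W_r$, with $k_r$ in place of $k$, to the measures $(1-t_r)dv$ and $t_r\,dv$. Call the two mixture densities $A_0,A_1$ and the step mixtures $\Psi_{r0},\Psi_{r1}$. Put

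$$\psi_r=\frac{\Psi_{r1}}{\Psi_{r0}+\Psi_{r1}},\qquad\bar t_r=\frac{A_1}{A_0+A_1}=E[t_r\mid s,\,v\in W_r].$$

For plane vectors $a,a'$ with angles $\vartheta,\vartheta'$, we have

$$|a|\,|\sin^2\vartheta-\sin^2\vartheta'|\le|a|\,|\sin(\vartheta-\vartheta')|\le|a-a'|.$$

Applied to $(\sqrt{A_0},\sqrt{A_1})$ and $(\sqrt{\Omega\Psi_{r0}},\sqrt{\Omega\Psi_{r1}})$, this gives

$$E[1(v\in W_r)(\psi_r-\bar t_r)^2]\le L^C|W_r|/k_r^2.\tag{13}$$

Let $f_r=\phi_{r-1}\{\phi_{r+1}+(1-\phi_{r+1})\psi_r\}$ and $f=w_0+\sum_rw_rf_r$. This is a $[0,1]$-valued rule of the form (6) and of size $L^Ck$. Define $\bar f_r$ and $\bar f$ in the same way, with $\bar t_r$ in place of $\psi_r$.

The probability that $v\notin W_r$ and $f_r\ne\bar f_r$ is at most $e^{-L}$. Almost every $v$ lies in at most three of the $W_r$. Therefore (13) gives

$$E(f-\bar f)^2\le2e^{-L}+6\sum_rw_r^2L^C|W_r|/k_r^2\le L^C/k^2.$$

Let $g_r$ equal $0$, $\bar t_r$ or $1$ according as $v$ is left of, inside or right of $W_r$. Then $E[g_r\mid s]=E[t_r\mid s]$. The probability that $v\notin W_r$ and $\bar f_r\neq g_r$ is at most $2e^{-L}$. When $v\in W_r$,

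$$(\bar f_r-g_r)^2\le\bar t_r(1-\phi_{r-1})+(1-\bar t_r)\phi_{r+1}.$$

In the expectation over $\{v\in W_r\}$ we may replace $\bar t_r$ by $t_r$, and Lemma 1 then bounds that expectation by $2e^{-L}$. Since $\bar f_r$ depends only on $s$, Jensen's inequality gives $\|\bar f_r-E[t_r\mid s]\|_2\le2e^{-L/2}$. Summing with the weights $w_r$ completes the proof. ∎

### A3. Proof of Lemma 2

Let $W=[v_-,v_+]$. If $G=0$ or $k\le L^C$, a small constant $\Psi$ suffices. Otherwise we normalize $G$ to a probability measure and prove the bound $L^C/k^2$. We may take $k\le2M$ to be a power of two. A *step term* is a multiple of $1(v\in J,\,y>z)$ or $1(v\in J,\,y\le z)$, where $J$ is an interval. Steps 1–5 concern one class at a time.

**Step 1: two envelopes.** By (10), the score of the sample is an integral of centred binomial counts. Each has mean absolute value at most $\min(4nq_v,\sqrt{2nq_v})$. Hence (12) gives

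$$\int\sup_{v\in W}\mathbf p_v(s)\,ds\le1+\int_WE_v|\partial_v\log\mathbf p_v|\,dv\le L^C.\tag{14}$$

The same bound holds with one observation removed.

Define $y_0$ by $\bar F_{v_-}(y_0)=u_*$, and put $h(dy)=n\sup_{v\in W}p_v(y)1(y>y_0)\,dy$. Its total mass $|h|$ is at least $1/4$. Since

$$E_v\big[|1(Y>z)-\bar F_v(z)|\,1(Y>y_0)\big]\le\min\{|h|/n,\,2q_v(z)\},$$

the same argument gives

$$|h|\le\tfrac14+\int_W\!\int\min(|h|,2nq_v)\kappa\,dz\,dv\le\tfrac14+8\sqrt{|h|}\,\ell(W).$$

Thus $|h|\le L^C$.

**Step 2: dyadic rounding.** The following device is familiar from entropy bounds for multivariate distribution functions (cf. Blei et al., 2007). Let $\rho$ be an absolutely continuous measure on a rectangle, with mass $|\rho|$, and let $\Phi_\rho(v,y)=\rho\{(v',z):v'>v,\ z<y\}$. For every power of two $k'\le2M$, there is a sum $\tilde\Phi_\rho$ of at most $Lk'$ step terms with

$$0\le\tilde\Phi_\rho\le\Phi_\rho\le\tilde\Phi_\rho+L|\rho|/k'.\tag{15}$$

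To obtain it, cut the first axis into $k'$ strips of equal mass. The strips to the right of the one containing $v$ form at most $\log_2k'$ dyadic groups, and each group is used for an interval of values of $v$. For each group, round its mass below height $y$ down to a multiple of $|\rho|/k'$, using the left-continuous version. This needs at most $k'$ steps per dyadic level. Each group used, and the omitted strip, contributes an error of at most $|\rho|/k'$.

**Step 3: the interior.** Split the measure $\kappa\,dv\,dz$ on $W\times[0,1]$ into pieces. The upper *edge* piece is its restriction to $\{\bar F_v\le u_*\}$. The upper *interior* pieces are its restrictions to $\{u/2<\bar F_v\le u\}$ for the levels $u>u_*$. Define the lower pieces with $F_v$ in place of $\bar F_v$, and for these define $\Phi_\rho$ with the reflected quadrant $\{v'<v,\ z>y\}$. Comparing increments over rectangles shows that

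$$\log p_v(y)=a(v)+b(y)-\sum_\rho\Phi_\rho(v,y)$$

for some continuous functions $a$ and $b$. Put $\Omega(s)=\exp\sum_jb_{x_j}(y_j)$, which does not depend on $G$ or $k$.

An interior piece at level $u$ has mass at most $2\ell(W)/\sqrt{nu}$. By stochastic ordering, $\Phi_\rho(v,Y)$ is nonzero with $P_v$-probability at most $u$. Apply (15) with $k'=k$ to each interior piece, and let $\Delta$ be the sum of the errors $\Phi_\rho-\tilde\Phi_\rho$. Then

$$0\le\Delta\le L^C/k\le1,\qquad E_v\Delta^2\le L^C/(nk^2).$$

The density $p_v^\circ=p_ve^\Delta/E_ve^\Delta$ satisfies $p_v^\circ\le3p_v$. Its squared Hellinger distance from $p_v$ is at most $CE_v\Delta^2$. Summing over the observations, we get

$$\int\big(\sqrt{\mathbf p_v}-\sqrt{\mathbf p_v^\circ}\big)^2ds\le L^C/k^2.\tag{16}$$

Write $\log p_v^\circ=a^\circ(v)+b-\sum\tilde\Phi_\rho-\Phi^+-\Phi^-$, where $\Phi^\pm$ come from the edge pieces. On an interval where no $\tilde\Phi_\rho$ depends on $v$, differentiating the normalization gives

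$$|da^\circ(v)|\le3\Big\{\int q_v1(q_v\le u_*)\kappa\,dz\Big\}dv\le2\ell(dv)/n.$$

Refine these intervals so that each has $\ell$-measure at most $1/k$, and replace $a^\circ$ by its infimum on each. The result $\tilde a$ has at most $L^Ck$ step terms. Making this replacement in all classes multiplies the joint density by a factor in $[e^{-4d/k},1]$.

**Step 4: the edges.** An edge piece can have arbitrarily large mass, so it needs a different approximation. We treat the upper one, writing $\rho$ for the piece and for its density, and $\Phi=\Phi^+$. The lower one is symmetric.

If $\Phi(v,y)>0$, then $\bar F_v(y)\le u_*$ and $y>y_0$. By (10), whenever $\bar F_v(y)\le1/2$,

$$\partial_v\log p_v(y)\ge\tfrac12\int_{z<y}\rho(v,z)\,dz-\int q_v\kappa\,dz.\tag{17}$$

Put $\Gamma=4\ell(W)+2L$, and suppose that $\Phi(v,y)\ge\Gamma$. Let $v'$ be the largest point of $W$ with $\bar F_{v'}(y)\le u_*$. There is no $\rho$-mass to the right of $v'$ and below $y$. Integrating (17) from $v$ to $v'$ thus gives $p_v(y)\le e^{-L}p_{v'}(y)$. Consequently,

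$$P_v\{\Phi(v,y_j)\ge\Gamma\text{ for some observation }j\text{ in the class}\}\le2|h|e^{-L}.\tag{18}$$

The function $y\mapsto\min\{v\in W:\Phi(v,y)\le\Gamma\}$ is nondecreasing on $[y_0,1]$. Fill in its jumps and add a segment at height $1$. This gives a continuous monotone curve from $(v_-,y_0)$ to $(v_+,1)$. On the curve $\Phi\le\Gamma$, with equality unless $v=v_-$ or $y=1$. In all three cases, $\bar F_v(y)\le u_*\le1/4$.

Parametrize the curve as $(v(t),y(t))$ for $0\le t\le1$. Here $t$ is the average of three cumulative masses, each normalized to total one: those of $G$ and of $\ell+dv$ in the first coordinate, and that of $h$ in the second. For a dyadic interval $I=[t',t'']$ of length $2^{-l}\ge1/k$, with midpoint $t$, put

$$V_I=[v(t'),v(t'')],\qquad Z_I=[y(t'),y(t'')],$$

$$Q_I=[v(t),v(t'')]\times[y(t'),y(t)],\qquad O_I=\{(v,y):v<v(t''),\ y>y(t')\}.$$

By construction,

$$G(V_I),\ \ell(V_I),\ h(Z_I)\le L^C2^{-l},\qquad\rho(Q_I)\le\Phi(v(t),y(t))\le\Gamma.\tag{19}$$

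If $2^l<k$, apply (15) to $\rho$ restricted to $Q_I$, with $k'=k2^{-l}$, and add $(\Gamma L2^l/k)1_{O_I}$ to the approximation. The result is an upper approximation that vanishes outside $O_I$. If $2^l=k$, take the function that is $+\infty$ on $O_I$ and zero elsewhere. The sum $\hat\Phi$ of all these functions has at most $L^Ck$ step terms. We claim that

$$0\le1-e^{\Phi-\hat\Phi}\le\sum_l\frac{\Gamma L2^l}k\sum_{|I|=2^{-l}}1_{O_I}.\tag{20}$$

This is clear where $\hat\Phi=\infty$. Otherwise $(v,y)$ lies in no $O_I$ of the finest level. Take any $(v',z)$ with $v'>v$ and $y_0\le z<y$, and finest intervals $I,I'$ with $v'\in V_I$ and $z\in Z_{I'}$. Then $I$ comes strictly after $I'$, since otherwise $(v,y)\in O_I$. So $(v',z)\in Q_{I''}$, where $I''$ is the smallest common ancestor of $I$ and $I'$. The rectangles $Q_I$ overlap only in null sets. Thus $\Phi(v,y)$ is the sum of their contributions, and (20) follows from (15).

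A point of $O_I$ outside $V_I\times Z_I$ is strictly left of and above one of the curve points with parameter $t'$ or $t''$. It therefore has $\Phi\ge\Gamma$. Outside the event in (18), we may thus replace $O_I$ by $V_I\times Z_I$ in (20) at every observation.

**Step 5: averaging the edge error over the posterior.** The bound (20) is large on the small boxes, but its posterior mean is small. Let $v\sim G$, and let $\Pi(\cdot\mid s)$ be the posterior given the whole sample. With $j$ ranging over the observations in the class, put

$$X_l=\sum_j\sum_{|I|=2^{-l}}1(y_j\in Z_I)\,\Pi(V_I\mid s).$$

We prove that

$$EX_l^2\le L^C4^{-l}.\tag{21}$$

Let $n_0$ be the number of these observations above $y_0$. Given $v$, it is binomial with mean at most $2|h|$, and $X_l\le n_0$ almost surely. By (19), there is a level $l_0$ with $2^{l_0}\le L^C$ at which every $\ell(V_I)\le1/8$. For $l<l_0$, (21) follows from $En_0^2\le L^C$.

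Let $l\ge l_0$. The event $n_0>L^C$ has probability at most $e^{-L}$ and contributes at most $4M^{-6}$ to $EX_l^2$. By the Cauchy–Schwarz inequality, it remains to bound

$$\Sigma=\sum_{j,I}E[1(y_j\in Z_I)\Pi(V_I\mid s)^2]=\sum_{j,I}E[1(y_j\in Z_I,\ v\in V_I)\Pi(V_I\mid s)]$$

by $L^C4^{-l}$.

Let $V_I^+$ extend from the left end of $V_I$ to the right end of $V_{I_0}$, where $I_0$ is the ancestor of $I$ at level $l_0$. For $y\in Z_I$, we have $\bar F_v(y)\le1/4$ at the left end of $V_I^+$. By (11) and (12), $\bar F_v(y)\le1/2$ throughout $V_I^+$. By (17), $v\mapsto p_v(y)\exp\{2\ell([v(t'),v])\}$ is nondecreasing there, and the exponential factor lies in $[1,e^{1/4}]$.

A nondecreasing weight cannot increase the share of an initial segment. Writing $s^-$ for the sample without observation $j$, we therefore have, for $y_j\in Z_I$,

$$\Pi(V_I\mid s)\le e^{1/4}r_I(s^-),\qquad r_I(s^-)=\frac{\Pi(V_I\mid s^-)}{\Pi(V_I^+\mid s^-)}.$$

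Call $I$ retained if $\Pi(V_I^+\mid s^-)\ge e^{-L}$. Within one ancestor, the $V_I$ that are not retained form a terminal interval of posterior mass less than $e^{-L}$. So $v$ falls in such an interval with probability at most $2^{l_0}e^{-L}$. For the retained intervals, the inequality $1-t\le\log(1/t)$ and telescoping within each ancestor give $\sum r_I\le2^{l_0}(L+1)$. Since $y_j$ and $s^-$ are independent given $v$,

$$\Sigma\le2n2^{l_0}e^{-L}+2e^{1/4}\max_I\{G(V_I)h(Z_I)\}\int\sup_{v\in W}\mathbf p_v(s^-)\sum_{I\text{ retained}}r_I(s^-)\,ds^-.$$

By (14) and (19), this is at most $L^C4^{-l}$, which proves (21).

**Step 6: conclusion.** Let $\mathcal R(v,s)\in[0,1]$ be the product of $e^{\Phi-\hat\Phi}$ over both edges and all observations. The deficit $1-\mathcal R$ is at most the sum of the deficits of its factors. Hence (18), (20) and (21) give

$$\|E[1-\mathcal R\mid s]\|_2\le L^C/k.$$

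We now change $\int\mathbf p_v\,dG$ in three stages.

1. Insert the factor $\mathcal R$. The squared Hellinger distance is $E(1-\sqrt{E[\mathcal R\mid s]})^2\le L^C/k^2$.
2. Replace $\mathbf p_v$ by $\mathbf p_v^\circ$. By convexity, $\mathcal R\le1$ and (16), the squared distance is at most $L^C/k^2$.
3. Replace $a^\circ$ by $\tilde a$. By Step 3, the squared distance is at most $C/k^2$.

The final integrand is $\Omega(s)$ times the exponential of at most $L^Ck$ step terms summed over the observations. Cut $W$ at the endpoints of their intervals, and let $g_b$ be the $G$-masses of the resulting pieces. The integral is then $\Omega\Psi$ for a step mixture $\Psi$ of size at most $L^Ck$, except that some $g_b$ or $\beta_a$ may be zero. By dominated convergence, these can be replaced by small positive numbers. The construction used only the pattern, and not the actual sample sizes. ∎

### A4. Proof of Theorem 3

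Apply Theorem 2 to each $\theta_x$. Markov's inequality gives $P(|s_i|>M^2)\le1/M$, and rounding changes a prediction by at most $1/M$. Hence

$$\inf_{\delta\in\mathcal D}R(\delta)\le L^C/K^2+C/M.$$

To bound $\mathcal N$, let $n_+$ be the total sample size, and fix one rule $f_x$ and one of the at most $L^d$ relevant patterns. On the $(L+1)m$ samples $s_i^k$, there are at most $(M+n_+)^{CK}$ distinct choices of the mixture sizes, the intervals $J_a$, the counts and the tests.

Fix such a choice and clear the positive denominators in (6). Each comparison of $f_x(s_i^k)$ with a multiple of $1/M$ in $[0,1]$ is then the sign of a polynomial in at most $3K+1$ variables $(w,g,\beta)$. The number of these polynomials and their degrees are at most $M^C$.

We use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): $r$ polynomials of degree at most $D$ in $p\le r$ real variables have at most $(8eDr/p)^p$ sign patterns. Multiplying over the classes and patterns gives $\log\mathcal N\le CL^dK\log(M+n_+)$. Since $En_+=M$, Jensen's inequality gives $E\log\mathcal N\le L^CK$.

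Theorem 1 now yields $R(\hat\mu)\le L^C(K^{-2}+K/M)\le L^CM^{-2/3}$. Also, (5) and $ED^2\le1$ give $\lambda_iE(\hat\mu_i-\tilde\mu_i)^2\le(L+1)^2$, so $R(\hat\mu)\le(L+1)^2m/M$. ∎

### A5. Proof of Theorem 4

Here $c$ and $C$ denote positive absolute constants. We use laws that do not depend on the class, and translate the responses so that $z=1/2$. Put

$$J=\lceil\sqrt\lambda\rceil+1,\qquad K=2\lceil M^{1/3}/J\rceil,\qquad\epsilon=1/(4JK),\qquad\sigma(t)=e^t/(1+e^t).$$

**The models.** Let $v$ be uniform on $\{1,\dots,J\}$, let $\omega\in\{0,1\}^{J\times K}$, and divide $[0,1]$ into $K$ equal bins. Given $v=b$, a response falls in bin $k$ with probability proportional to $e^{4\epsilon bk}$. It falls in the upper half of that bin with probability $\sigma(\epsilon(b+\omega_{bk}))$, and is uniform within each half.

When $b$ increases by one, the log probability of an upper half within its bin changes by an amount in $[0,2\epsilon]$. That of a lower half changes by an amount in $[-2\epsilon,0]$. The log ratio of the bin probabilities rises by $4\epsilon$ from each bin to the next. So the likelihood ratio is nondecreasing, and Assumption 1 holds.

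All bin probabilities lie between $1/(eK)$ and $e/K$. The bin position $k/K$ follows an exponential family with parameter $b/J$ and variance in $[c,1]$. As $K$ is even, $\theta_b=P_b(Y\le1/2)$ does not depend on $\omega$. Differentiation in the parameter gives $c/J\le\theta_b-\theta_{b+1}\le1/J$.

Give $\omega$ the uniform prior, and write $\delta_\omega=E_\omega[\theta_{v_1}\mid s_1]$. Let $\mathcal I$ consist of all the samples together with $v_1,\dots,v_m$. Let $n$ be the sample size of area 1. By (3), the prior mean of $E(\hat\mu_1-\tilde\mu_1)^2$ is at least

$$E\big[(1-n/N)^2\operatorname{Var}(\delta_\omega\mid\mathcal I)\big].\tag{22}$$

The same bound applies to every area.

**The posterior of the area effect.** Write $v=v_1$. Let $n_k$ and $n_k^+$ be the counts of area 1 in bin $k$ and in its upper half, and put $\xi_k=n_k^+-n_k\sigma(\epsilon v)$. For a large constant $C_1$, let $\mathcal E$ be the event that:

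1. $v<J$ and $\lambda/2\le n\le\lambda$;
2. $\sum_kn_kk/K$ is within $C_1\sqrt\lambda$ of its mean given $v$ and $n$;
3. $\sum_k|\xi_k|\le C_1\sqrt{K\lambda}$.

The first two conditions hold with probability at least $c$. Given $\omega$, $v$ and bin counts satisfying them, the third fails with probability at most $2/C_1$, by Markov's inequality.

On $\mathcal E$ we have $1/18\le n/J^2\le1$. By Taylor's formula, the log-likelihood ratio of $b$ to $v$ from the bin counts is a term of absolute value at most $C_1|b-v|$, minus a term between $c(b-v)^2$ and $C(b-v)^2$. The within-bin log-likelihood of $b$, relative to the common logit $\epsilon v$, is $\epsilon\sum_k(b-v+\omega_{bk})\xi_k$ minus a term in $[0,(|b-v|+1)^2]$. The first of these is at most $C_1(|b-v|+1)$ in absolute value. Hence on $\mathcal E$, simultaneously for all $\omega$ and $b$, the posterior satisfies

$$e^{-C(b-v)^2}\le\frac{\Pi_\omega(b\mid s_1)}{\Pi_\omega(v\mid s_1)}\le e^{C-c(b-v)^2}.$$

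It follows that $\Pi_\omega(v\mid s_1)\ge c$ and $|\delta_\omega-\theta_v|\le C/J$. Take $b=\min(v+r,J)$ for a sufficiently large constant integer $r$. Then on $\mathcal E$, for every $\omega$,

$$\Pi_\omega(b\mid s_1)\ge c,\qquad\delta_\omega-\theta_b\ge c/J.\tag{23}$$

When $b=J$, the second inequality follows from $\delta_\omega-\theta_J\ge\Pi_\omega(v\mid s_1)(\theta_v-\theta_J)$.

**The effect of one bit.** Changing $\omega_{bk}$ from $0$ to $1$ multiplies the likelihood of $b$ by $e^{\chi_k}$. Here $\chi_k=\epsilon(n_k^+-n_k\bar\sigma)$, and $\bar\sigma$ is the average of $\sigma$ over $[\epsilon b,\epsilon(b+1)]$. On $\mathcal E$ we have $|\chi_k|\le C$. The resulting change in $\delta_\omega$ is

$$(\theta_b-\delta_\omega)\frac{\Pi_\omega(b\mid s_1)(e^{\chi_k}-1)}{1+\Pi_\omega(b\mid s_1)(e^{\chi_k}-1)}.$$

By (23), it has the sign of $-\chi_k$ and absolute value at least $c|\chi_k|/J$, whatever the other bits are.

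Given $\mathcal I$, the bits are independent. The variance of $\delta_\omega$ is therefore at least the sum of the variances of its projections on single bits. On $\mathcal E$, this gives

$$\operatorname{Var}(\delta_\omega\mid\mathcal I)\ge\frac c{J^2}\sum_k\chi_k^2\operatorname{Var}(\omega_{bk}\mid\mathcal I).\tag{24}$$

Since $b\ne v$, the variances on the right depend only on the areas with effect $b$, and are independent of $s_1$ given $v$. Those areas have at most $eM/(JK)$ expected observations in bin $k$. The Kullback–Leibler divergence between the laws of their data under the two values of $\omega_{bk}$ is thus at most $eM\epsilon^2/(JK)\le1/2$. By Pinsker's inequality, $E[\operatorname{Var}(\omega_{bk}\mid\mathcal I)\mid v]\ge c$.

Finally, given $\omega$, $v$ and the bin counts, $n_k^+$ is binomial with success probability in $[1/2,3/4]$. There is an absolute constant $c_0>0$ such that $P(|n_k^+-a|\ge c_0\sqrt{n_k})\ge c_0$ for every real $a$. Taking $C_1\ge4/c_0$, we obtain $E[1_{\mathcal E}\sum_k\chi_k^2]\ge c\epsilon^2\lambda$.

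On $\mathcal E$ we have $1-n/N\ge1/2$. By (24), the quantity (22) is at least

$$c\lambda\epsilon^2/J^2\ge c(JK)^{-2}\ge c\min\{M^{-2/3},1/\lambda\}.$$

Since $1/\lambda=m/M$, the proof is complete. ∎

## References

Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. *J. Amer. Statist. Assoc.* 83.

Blei, R., Gao, F. and Li, W. V. (2007). Metric entropy of high dimensional distributions. *Proc. Amer. Math. Soc.* 135.

Brown, L. D., Greenshtein, E. and Ritov, Y. (2013). The Poisson compound decision problem revisited. *J. Amer. Statist. Assoc.* 108.

Chen, J. and Liu, Y. (2019). Small area quantile estimation. *Int. Stat. Rev.* 87.

Diallo, M. S. and Rao, J. N. K. (2018). Small area estimation of complex parameters under unit-level models with skew-normal errors. *Scand. J. Stat.* 45.

Dong, Q. and Li, Z. R. (2026). Design-based cross-validation for comparing small area estimators. arXiv:2604.23464.

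Foster, J., Greer, J. and Thorbecke, E. (1984). A class of decomposable poverty measures. *Econometrica* 52.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Graf, M., Marín, J. M. and Molina, I. (2019). A generalized mixed model for skewed distributions applied to small area estimation. *TEST* 28.

Holland, P. W. and Wang, Y. J. (1987). Dependence function for continuous bivariate densities. *Comm. Statist. Theory Methods* 16.

Hütter, J.-C., Mao, C., Rigollet, P. and Robeva, E. (2020). Optimal rates for estimation of two-dimensional totally positive distributions. arXiv:2006.07727.

Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Amer. Statist. Assoc.* 118.

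Jana, S., Polyanskiy, Y., Teh, A. and Wu, Y. (2023). Empirical Bayes via ERM and Rademacher complexities: the Poisson model. *Proc. COLT*.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Johns, M. V. (1957). Non-parametric empirical Bayes procedures. *Ann. Math. Statist.* 28.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kawano, S., Parker, P. A. and Li, Z. R. (2026). On data thinning for model validation in small area estimation. arXiv:2604.04141.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT*.

Molina, I. and Rao, J. N. K. (2010). Small area estimation of poverty indicators. *Canad. J. Statist.* 38.

Mösching, A. and Dümbgen, L. (2020). Estimation of a likelihood ratio ordered family of distributions. arXiv:2007.11521.

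Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.* 1.

Rojas-Perilla, N., Pannier, S., Schmid, T. and Tzavidis, N. (2020). Data-driven transformations in small area estimation. *J. R. Stat. Soc. A* 183.

Sugasawa, S. and Kubokawa, T. (2019). Adaptively transformed mixed model prediction of general finite population parameters. *Scand. J. Stat.* 46. arXiv:1705.04136.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
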